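# Interviews as a Substitute for Group Labels in Fair Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Fairness-Aware Machine Learning (FAML) algorithm that must limit adverse impact without seeing group labels passes over strong minority candidates for weaker ones who look more like minorities. Xu and Zhang (2024) found in simulations that the resulting loss nearly disappears when the algorithm only screens, with two or three interviews per hire. We ask how many interviews it takes to replace the label, and how heavily the interviewer must use the label in turn. We answer both questions for Gaussian populations as the selection rate $s$ tends to zero. If $d$ is the standardized group difference in screening scores, the relative loss vanishes if and only if there are at least $\exp((d-o(1))\sqrt{2\ln(1/s)})$ interviews per hire. At that budget, the interviewer must reject as many candidates because of their label as subgroup norming does, on a logarithmic scale. An interviewer who ignores the label either needs polynomially many interviews per hire, with an exponent that we compute, or cannot remove the loss at all. Finally, mis-categorizing screening as selection multiplies the required number of interviews by an unbounded factor.

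**Key words:** fairness, screening, disparate treatment, adverse impact, interview cost

## 1 Introduction

A firm that uses Machine Learning (ML) in hiring faces two requirements. Its algorithm should not see a candidate's protected group, and its hires should not show adverse impact. An algorithm meets both by favoring files that suggest minority membership. This distorts the ranking within each group and lowers the quality of hires (Lipton et al. 2018). *Subgroup norming*, which hires the top scorers of each group separately, avoids the distortion but uses the label openly.

Xu and Zhang (2024) proposed a third option. Because ML usually produces a shortlist, it can take risks that a later interview will resolve. In their simulations, a group-blind screen with three interviews per hire does almost as well as a screen that sees the label. They suggest that the problem may therefore be addressed without legalizing norming. Their interviewer, however, applies a different cutoff to each group. This raises a question that, to our knowledge, has not been asked: *how many interviews, and how much use of the label in those interviews, does it take to replace the label at the screen?*

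We answer it for the Gaussian family that contains both their simulation and their fairness example. Our main theorem reduces the optimization over all pipelines to a small convex program, uniformly over the interview budget. Three findings follow.

First, no fixed number of interviews per hire suffices. Each doubling of the budget initially raises the quality of minority hires by a constant, while the gap to be closed grows with the firm's selectivity.

Second, screening moves the use of the label to the interview. Unless the budget is polynomial in $1/s$, the limiting loss depends on the pipeline's resources only through the number of interviewees rejected because of their label.

Third, the choice between the screening and selection goals matters more than existing experiments suggest. Xu and Zhang measured savings of 6–18% in interviews. We show that the savings from an optimal screen tend to 100%.

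Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the theorems, Section 5 evaluates them on two populations, and Section 6 discusses implications and limitations. All proofs are in the Appendix.

## 2 Literature Review

### 2.1 Group-Blind Selection

Chan and Eyster (2003) and Fryer et al. (2008) showed that pursuing diversity without group labels is inefficient. Ray and Sethi (2010) showed that the best such rule is generically non-monotone in scores, and Lipton et al. (2018) identified the same within-group bias in FAML. The optimal rule thresholds expected quality plus a nonnegative multiple of the probability of being a minority (Zhang et al. 2023, Theorem 1). Xu and Zhang (2024, Theorem 2) proved that there exist populations on which the loss is substantial. These results concern a single stage.

### 2.2 Multistage Selection

Personnel psychology compares multistage designs numerically, typically in Gaussian populations (Sackett and Roth 1996, Finch et al. 2009, De Corte et al. 2011). Apart from Xu and Zhang (2024), the closest work is Emelianov et al. (2019). They compute optimal fair pipelines by linear programming, bound the cost of imposing fairness at every stage by a factor $1/s$ for binary quality, and compare early and late access to the label experimentally. Parasurama and Ipeirotis (2025) study when a balanced shortlist yields diverse hires. None of these works determines the budget at which a blind screen catches up with one that sees the label.

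Two of our ingredients are known. The disparity created by a fixed Gaussian threshold grows exponentially in the threshold (see Moon et al. 2026). We show that the same exponent constrains *every* blind screen, whatever proxies it uses. Our upper bounds rest on the standard change-of-measure form of Jensen's inequality (Boucheron et al. 2013, Chapter 4).

## 3 Screening with Limits on Interviews and Label Use

### 3.1 Model

**Population of Candidates:** A candidate has a label $v\in\{0,1\}$, a file $x\in\mathbb R^n$, an interview signal $z\in\mathbb R$ and a quality $y$. Minorities ($v=1$) form a fraction $p\in(0,1)$. Write $u=(x,z)$. We assume that

$$\hat u=(\hat x,\hat z)=(x+v\Delta,\ z+v\eta)\sim N(0,I)\ \text{ independently of } v,\qquad \mathbb E(y\mid u,v)=\beta\cdot x+\sigma z+bv. \tag{1}$$

Any two Gaussian groups with a common covariance matrix, nonsingular on $u$, can be put in this form. One whitens the file, replaces the signal by its standardized residual, and measures quality from the majority mean. An interview that reveals $y$ is a special case.

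We assume that the interview is informative ($\sigma>0$) and that the score $\beta\cdot x$ has adverse impact ($\beta\cdot\Delta>0$). Define

$$\rho=|\beta|,\qquad D=|\Delta|,\qquad d=\frac{\beta\cdot\Delta}{\rho},\qquad \gamma=\frac{\beta\cdot\Delta}{D^2},\qquad \tau=|\beta-\gamma\Delta|<\rho .$$

The log-odds that a file belongs to the majority are

$$\ell(x)=\Delta\cdot x+D^2/2+\ln\frac{1-p}{p}.$$

Thus $d$ is Cohen's $d$ for the score, $\gamma$ is the score gained per unit of log-odds, and $\tau$ measures the part of the score that is unrelated to group.

**Pipelines:** A pipeline consists of a blind screen $L(x)\in[0,1]$ and an interview rule $T(u,v)\in[0,1]$. It hires with probability $LT$. An adverse-impact ratio of at least $r\in(0,1]$ means that minorities form a share of at least $q=rp/(1-p+rp)$ of the hires. With selection rate $s$ and $K\in[1,1/s]$ interviews per hire, we require

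$$\mathbb E[LT]=s,\qquad \mathbb E[vLT]\ge qs,\qquad \mathbb E[L]\le Ks. \tag{2}$$

This is the screening problem of Xu and Zhang (2024, Equation 14), with all positions filled and the interview rule also optimized.

**Use of the Label:** A *but-for rejection* is the rejection of an interviewee who would have been hired with the same $u$ and the other label. We allow $B$ of these per hire:

$$\mathbb E\big[L\cdot(T(u,1-v)-T(u,v))_+\big]\le Bs. \tag{3}$$

We take $0\le B\le K-1$. At $B=0$ the interviewer ignores the label, and at $B=K-1$ the constraint is vacuous.

Let $Q(s,K,B)$ be the supremum of the mean quality $\mathbb E[yLT]/s$ under (2) and (3). Let $Q^{A}(s,K)$ be the supremum under (2) alone when $L$ may also depend on $v$. The *loss from blindness* is

$$\delta=1-Q(s,K,B)/Q^{A}(s,K).$$

It is the analogue of the measure $\delta_2$ by which Xu and Zhang detect within-group bias.

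### 3.2 An Illustrative Example

Ignore the signal for a moment. Suppose that minorities hold half of the files that resemble Carol's, but only one in 21 of the stronger files that resemble Dana's. A screen can afford to retain files like Dana's, because the interview will reveal which of them belong to minorities. Each such minority hire then costs 21 interviews and 20 but-for rejections. The same odds therefore drive both costs. The analysis shows how far proxies and informative interviews can change this arithmetic.

## 4 Mathematical Analysis

Throughout, we write

$$a=\sqrt{2\ln(1/s)},\qquad k=\ln K,\qquad \mu=(1-q)\rho+q\tau .$$

Constants, including those in $O(\cdot)$, depend only on the population and on $r$ unless stated otherwise.

### 4.1 Optimal Selection Quality

Consider maximizing $\beta\cdot\xi+\sigma\zeta$ over $(\xi,\zeta)\in\mathbb R^n\times\mathbb R$ subject to

$$|\xi|^2+\zeta^2\le a^2,\qquad \zeta^2/2\le k, \tag{4}$$

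$$\Delta\cdot\xi+\zeta^2/2\le k,\qquad \Delta\cdot\xi+\eta\zeta\le t. \tag{5}$$

Let $G_0$ be the maximum under (4), and let $G_1(t)$ be the maximum under both (4) and (5). The point $(\xi,\zeta)$ describes a typical hire. Constraints (4) say that enough such candidates exist and that their signals can be found within budget. Constraints (5) charge a minority hire for the majority candidates who must be interviewed, and then rejected, along the way.

**THEOREM 1.** *There are constants $C$ and $s_0>0$ such that, for all $s\le s_0$, $K\in[1,1/s]$ and $B\in[0,K-1]$, we have $|Q^A(s,K)-G_0|\le C$ and*

$$(1-q)G_0+qG_1\big(\ln(B+1/a)\big)-C\ \le\ Q(s,K,B)\ \le\ (1-q)G_0+qG_1\big(\ln(B+1)\big)+C .$$

*The two bounds differ by $O(1)$ when $B\ge1$, and by $O(\ln a)$ in all cases.*

The qualities are of order $a$, so the theorem determines the whole tradeoff up to lower-order terms. For moderate budgets it takes a closed form.

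**COROLLARY 1.** *For $2\le K\le e^{da}$,*

$$Q(s,K,K-1)=\mu a+q\gamma\ln K+(1-q)\sigma\sqrt{2\ln K}+O\big(1+(\ln K)^2/a\big).$$

The square-root term is the usual return to learning about quality. The faster term $q\gamma\ln K$ is the return to learning the label. It is unavailable when $B$ is bounded, because (4) and (5) give $G_1(t)\le\tau a+\gamma t+|\sigma-\gamma\eta|\sqrt{2k}$.

### 4.2 When Interviews Replace the Label

Let $\Psi(t)$ be the maximum of $\beta\cdot\xi$ subject to $|\xi|\le a$ and $\Delta\cdot\xi\le t$. Splitting $\xi$ along and across $\Delta$ gives

$$\Psi(t)=\gamma t+\tau\sqrt{a^2-t^2/D^2}\quad(-Da\le t\le da),\qquad \Psi(t)=\rho a\quad(t\ge da). \tag{6}$$

This function is strictly increasing up to $t=da$.

**THEOREM 2.** *Let $s\to0$, with $K$ and $B$ depending on $s$ in any way.*

*(i) If $K=s^{-o(1)}$, then*

$$\delta=q\Big(1-\frac{\Psi(\ln(1+B))}{\rho a}\Big)+o(1).$$

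*(ii) In general, define $\alpha\in[0,\pi/2)$ by $\sin^2\alpha=\min\big\{\frac{\ln K}{\ln(1/s)},\frac{\sigma^2}{\rho^2+\sigma^2}\big\}$. Then $\delta\to0$ if and only if*

$$\ln(1+B)\ \ge\ \big(d\cos\alpha+\eta\sin\alpha-o(1)\big)\,a .$$

By part (i), the loss at any fixed $K$ tends to $q(1-\tau/\rho)>0$, the same limit as with no interviews. The two extreme values of $B$ give the following answer to our question.

**COROLLARY 2.** *(i) If the interviewer is unrestricted ($B=K-1$), then $\delta\to0$ if and only if*

$$K\ge\exp\Big((d-o(1))\sqrt{2\ln(1/s)}\Big).$$

*(ii) Suppose that the interviewer ignores the label ($B=0$). If $\rho d+\sigma\eta>0$, then $\delta$ stays bounded away from zero, even if every applicant is interviewed. If $\rho d+\sigma\eta\le0$, then $\delta\to0$ if and only if*

$$K\ge (1/s)^{\,d^2/(d^2+\eta^2)-o(1)}.$$

The threshold in (i) depends only on $d$. Better proxies for the label shrink the loss below the threshold but do not move it. In (ii), $\rho d+\sigma\eta$ is the group gap in the combined score $\beta\cdot x+\sigma z$.

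For comparison, consider subgroup norming with minority share $q$ and no interviews. Its standardized cutoff is $a+o(1)$ in each group, and a change of label is worth $d$ standard deviations. By Mills' ratio, it makes $\Theta(e^{da})$ but-for rejections per hire. (Kane (1998) observed that such rejections can far outnumber the seats at stake.) Theorem 2 shows that a blind screen with $K=s^{-o(1)}$ needs $e^{(d-o(1))a}$ of them to remove the loss.

### 4.3 Comparison between Selection and Screening

A *selection-oriented* screen treats the shortlist as final. It maximizes $\mathbb E[yL]$ subject to $\mathbb E[L]=Ks$ and $\mathbb E[vL]\ge qKs$. Let $Q^{S}(s,K)$ be the best mean quality that an unrestricted interviewer can obtain from this shortlist under (2).

**THEOREM 3.** *Fix $\varepsilon\in(0,1)$. For small $s$ and $1\le K\le e^{(1-\varepsilon)da}$, with constants that may depend on $\varepsilon$,*

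$$Q^{S}(s,K)=\mu a-q\gamma\ln a+\sigma\sqrt{2\ln K}+O(1).$$

*Under every feasible interview rule, the minority hires from this shortlist have mean quality at most $\tau a-\gamma\ln a+\sigma\sqrt{2\ln K}+O(1)$.*

The term $q\gamma\ln K$ of Corollary 1 is missing. The proof shows why. Up to a negligible mass, the shortlist contains only files that almost certainly belong to minorities and files that almost certainly do not. It omits the ambiguous files, such as Dana's, on which an interview is most useful.

**COROLLARY 3.** *Let $K^S$ be the infimum of the budgets $K'$ with $Q^S(s,K')\ge Q(s,K,K-1)$, and let $s\to0$. If $K\ge2$ and $\ln K=o(\sqrt a)$, then*

$$\ln K^S=(1+o(1))\,\frac{q^2\gamma^2}{2\sigma^2}\,\big(\ln (aK)\big)^2 .$$

*If $\ln K=M\sqrt a$ for a fixed $M>\sigma\sqrt{2d}/(q\gamma)$, then $K^S/K\ge e^{(d-o(1))a}$.*

In both cases $K^S/K\to\infty$. In particular, two interviews per hire under the screening goal eventually beat any fixed number under the selection goal.

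## 5 Numerical Illustration

Table 1 puts two populations of Xu and Zhang (2024) into the form (1).

**Table 1. Parameters of Two Populations**

| Population | $\rho$ | $\sigma$ | $d$ | $\eta$ | $\gamma$ | $\tau/\rho$ | $\rho d+\sigma\eta$ |
|---|---|---|---|---|---|---|---|
| Example (their Section 4.3) | .707 | .707 | .707 | −.707 | 1 | 0 | 0 |
| Meta-analytic (their Table 1) | .426 | .215 | .764 | −.032 | .318 | .655 | .318 |

*Note.* In the first row the interview reveals $y$. In the second, the file consists of the first four predictors and the signal is the structured interview.

In the example, the two groups have the same distribution of quality. An interviewer who ignores the label can remove the loss, but the shortlist must contain a fraction $s^{1/2+o(1)}$ of all applicants. Since $\tau=0$, Theorem 3 also shows that, at a fixed budget, minority hires under the selection goal eventually become worse than randomly chosen minority applicants.

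In the meta-analytic population, the loss at any fixed budget tends to about $0.345q$. For $p=0.4$ and $r=0.9$ this is 13%, whereas the loss reported for $K=3$ is 1% at $s=0.2$ and 4% at $s=0.1$. Here no number of label-blind interviews removes the loss. The next bound shows a similar obstruction at realistic selection rates.

Let $\beta_+=(\beta,\sigma)$, $\Delta_+=(\Delta,\eta)$, $\gamma_+=\beta_+\cdot\Delta_+/|\Delta_+|^2$ and $\tau_+=|\beta_+-\gamma_+\Delta_+|$. Let $\mathcal I(f)$ be the mean of the top fraction $f$ of a standard normal distribution.

**PROPOSITION 1.** *Suppose that $B=0$ and $\gamma_+\ge0$. For every $s$ and $K$, the mean quality of minority hires exceeds the minority population mean by at most*

$$\gamma_+\big(|\Delta_+|^2/2+\ln(1/r)\big)+\tau_+\,\mathcal I(qs/p).$$

For the meta-analytic population and $r=1$, the bound is below $0.160+0.359\,\mathcal I(s)$. Norming achieves $\rho\,\mathcal I(s)>0.425\,\mathcal I(s)$, and $\mathcal I(s)>2.66$ for $s\le0.01$. So a firm that hires at most 1% of its applicants, and interviews *all* of them without using the label, obtains weaker minority hires than norming does with no interviews.

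## 6 Discussions

### 6.1 Policy, Managerial, and Research Implications

For policymakers, the results qualify the hope that screening dissolves the conflict between disparate treatment and disparate impact. At a selective firm, the remedy works through label-based decisions at the interview. An audit of the algorithm alone would miss these, so audits should count but-for rejections over the whole pipeline.

For managers, the results strengthen the advice of Xu and Zhang to design the algorithm for the task it actually performs. Enlarging a selection-oriented shortlist is a very expensive substitute.

For researchers, the results show that simulations at selection rates of 10–20% need not predict the behavior of more selective systems.

### 6.2 Limitations

We assumed a known continuum population with two Gaussian groups and a common covariance matrix. Other tails may give other rates. Except for Proposition 1, the results concern small $s$. Since $a$ grows slowly, lower-order terms matter in practice, and the thresholds should be read as growth rates rather than as staffing formulas.

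The quantity $Q$ refers to the optimal pipeline. We have not shown that the ranking rule of Xu and Zhang (2024, Equation 16), which they derive for a slack interview budget, attains it. Finally, $B$ is a technical measure of label use, and we make no claim about which pipelines are lawful.

## Appendix: Proofs

The constant $C$ may change from line to line, and $a$ is assumed large except in A.5. Let $\ell_+(u)=\ell(x)+\eta z+\eta^2/2$ be the majority log-odds given $u$. For nonnegative $f$, Bayes' rule gives

$$\mathbb E[vf(x)e^{\ell(x)}]=\mathbb E[(1-v)f(x)],\qquad \mathbb E[vf(u)e^{\ell_+(u)}]=\mathbb E[(1-v)f(u)]. \tag{7}$$

### A.1 Two Lemmas

**LEMMA 1.** *Let $(L,T)$ satisfy (2) and (3). Let $0\le h(u,v)\le LT$ with $\mathbb E h=ms>0$, and set $w=(\xi,\zeta)=\mathbb E[h\hat u]/(ms)$. Then the candidates weighted by $h$ have mean quality $\beta\cdot\xi+\sigma\zeta+O(1)$, and*

$$\text{(a) } |w|^2\le a^2+2\ln(1/m),\qquad \text{(b) } \zeta^2/2\le\ln(K/m).$$

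*These statements also hold if $L$ depends on $v$. If $L$ is blind and $h(u,0)=0$, then*

$$\text{(c) } \Delta\cdot\xi+\zeta^2/2\le\ln(K/m)+C,\qquad \text{(d) } \Delta\cdot\xi+\eta\zeta\le\ln((1+B)/m)+C.$$

*Proof.* The claim about quality follows from (1). For any affine function $g$ of $\hat u$ and $v$, Jensen's inequality gives

$$ms\cdot\exp\big(\mathbb E[hg]/(ms)\big)\le\mathbb E[he^{g}].$$

We apply it four times, using that $\hat z$ is independent of $(x,v)$.

(a) For $g=w\cdot\hat u$, the exponent on the left is $|w|^2$. The right side is at most $e^{|w|^2/2}$.

(b) For $g=\zeta\hat z$, the exponent is $\zeta^2$. The right side is at most $\mathbb E[L]e^{\zeta^2/2}\le Kse^{\zeta^2/2}$.

(c) For $g=\ell(x)+\zeta\hat z$, the exponent is $\Delta\cdot\xi+\zeta^2+O(1)$. By (7), the right side is at most $\mathbb E[vLe^{\ell}]e^{\zeta^2/2}\le Kse^{\zeta^2/2}$.

(d) For $g=\ell_+(u)$, the exponent is $\Delta\cdot\xi+\eta\zeta+O(1)$. By (7) and (3), the right side is at most

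$$\mathbb E[(1-v)L\,T(u,1)]\le\mathbb E[(1-v)L\,T(u,0)]+Bs\le(1+B)s.\qquad\square$$

For real $M$, let $P_M$ be the set of $w=(\xi,\zeta)$ with

$$|w|\le a+M,\quad \zeta^2/2\le k+\max(M,0),\quad \Delta\cdot\xi+\zeta^2/2\le k+M,\quad \Delta\cdot\xi+\eta\zeta\le t+M.$$

Then $P_0$ is the feasible set of $G_1(t)$. For $t\ge-\ln a$ it contains $w^\circ=(-a\Delta/(2D),0)$.

**LEMMA 2.** *For each $M\ge0$ there is $C_M$ such that, for large $a$, all $k\ge0$ and all $t\ge-\ln a$, every point of $P_M$ is within distance $C_M$ of $P_{-M}$. The same holds if the last two constraints are deleted from both sets.*

*Proof.* First move $\zeta$ to the nearest point of $[-\sqrt{2k},\sqrt{2k}]$. This moves it by at most $\sqrt{2M}$ and does not increase $|\zeta|$. The last constraint now holds with $M'=M+|\eta|\sqrt{2M}$ in place of $M$.

Next replace $w$ by $(1-N/a)w+(N/a)w^\circ$, which moves it by at most $2N$. By convexity, the four left sides become at most

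$$a+M-\frac N2,\qquad k,\qquad k+M-\frac{ND}2,\qquad t+M'+\frac{N\ln a}{a}-\frac{ND}2 .$$

A sufficiently large constant $N$ puts the point in $P_{-M}$. $\square$

Taking $M=1$ shows that $G_1(t+1)\le G_1(t)+C$ for $t\ge-\ln a$. This proves the last sentence of Theorem 1.

### A.2 Proofs of Theorem 1 and Corollary 1

**Upper bounds.** Split the hires into $h_1=(qs/\mathbb E[vLT])\,vLT$ and $h_0=LT-h_1$, which have masses $qs$ and $(1-q)s$. Let $t=\ln(1+B)$. By Lemma 1, the mean vector of $h_1$ lies in $P_M$ for a constant $M$, and that of $h_0$ satisfies the first two constraints of $P_M$. By Lemma 2, their mean qualities are at most $G_1(t)+C$ and $G_0+C$. Lemma 1(a,b) with $h=LT$ gives $Q^A\le G_0+C$.

**Two simple pipelines.** Let $M\ge D+2$, and take $w=(\xi,\zeta)$ with $|w|\le a-M$ and $\zeta^2/2\le k$. Let $A=\{x:|x-\xi|\le1\}$. Let $J=\mathbb R$ if $|\zeta|\le3$, and $J=\{z:|z-\zeta|\le|\eta|+2\}$ otherwise. Put

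$$m_i=\Pr\{v=i,\ x\in A\},\qquad j_i=\Pr\{z\in J\mid v=i\}.$$

If $|\zeta|>3$, then

$$j_i\ge\Pr\{|\hat z-\zeta|\le2\}\ge(2\pi)^{-1/2}e^{-(|\zeta|-1)^2/2}\ge2e^{-\zeta^2/2}. \tag{8}$$

Hence $j_i\ge e^{-\zeta^2/2}\ge1/K$ in both cases. Also $m_i\ge C^{-1}e^{-(|\xi|+D+1)^2/2}$, and $(|\xi|+D+1)^2+\zeta^2\le(|w|+D+1)^2\le(a-1)^2$. Therefore

$$m_ij_i\ge C^{-1}e^{-(a-1)^2/2}\ge s.$$

The *neutral* pipeline at $w$ uses $T=\mathbf 1\{z\in J\}$, and the *preferential* pipeline uses $T=v\mathbf 1\{z\in J\}$. Each uses $L=\theta\mathbf 1_A$, with $\theta\le1$ chosen so that the hires have mass $s$. Each has mean quality $\beta\cdot\xi+\sigma\zeta+O(1)$. The neutral pipeline makes no but-for rejections and uses at most $\max_i 1/j_i\le K$ interviews per hire.

**Attaining $G_0$.** By Lemma 2, some such $w$ has objective at least $G_0-C$. Let $\Pi_0$ be the neutral pipeline at this point. Using $L=\theta v\mathbf 1_A$ instead, with $\theta$ readjusted, hires only minorities and proves $Q^A\ge G_0-C$.

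**Attaining $G_1$.** Now let $t=\ln(B+1/a)$ and $\omega=m_0j_0/(m_1j_1)$. By (7),

$$m_0/m_1\le Ce^{\Delta\cdot\xi},\qquad \omega\le Ce^{\Delta\cdot\xi+\eta\zeta}.$$

The second bound follows from the first when $J=\mathbb R$, because then $|\zeta|\le3$. Otherwise it follows by bounding $\ell_+$ on $A\times J$. This $C$ does not depend on $M$, so we may fix $M$ with $Ce^{-M}\le1/2$. Lemma 2 gives $w\in P_{-M}$ with objective at least $G_1(t)-O(1)$. At this point,

$$m_0/m_1\le\tfrac12Ke^{-\zeta^2/2},\qquad \omega\le\tfrac12(B+1/a)\le\max(B,1/a).$$

If $B\le1/a$, let $\Pi_1$ be the neutral pipeline at $w$. Its minority share is $1/(1+\omega)\ge1/(1+1/a)$.

If $B>1/a$, let $\Pi_1$ be the preferential pipeline at $w$. It hires only minorities, makes $\omega\le B$ but-for rejections per hire, and uses $(1+m_0/m_1)/j_1$ interviews per hire. When $J=\mathbb R$, the last number equals $1+\omega\le1+B\le K$. Otherwise (8) bounds it by $K/2+K/4$.

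**Mixing.** Average the pairs $(L,LT)$ of $\Pi_0$ and $\Pi_1$, giving $\Pi_1$ the weight $q'=q(1+1/a)\le1$. The result is again a pipeline. Constraints (2) are linear and (3) is convex in $(L,LT)$, and the minority share is at least $q$, so the mixture is feasible. Its quality is at least $(1-q')G_0+q'G_1(t)-C$. Since $G_0-G_1(t)=O(a)$, replacing $q'$ by $q$ changes this by $O(1)$. $\square$

**Corollary 1.** Here $B\ge1$ and $\ln(1+B)=k\le da$. We have

$$\rho\sqrt{a^2-2k}+\sigma\sqrt{2k}\le G_0\le\rho a+\sigma\sqrt{2k},$$

so $G_0=\rho a+\sigma\sqrt{2k}+O(1)$. Taking $\zeta=0$ gives $G_1(k)\ge\Psi(k)\ge\tau a+\gamma k-\tau k^2/(D^2a)$. Conversely, every feasible point satisfies

$$\beta\cdot\xi+\sigma\zeta\le\tau a+\gamma(k-\zeta^2/2)+\sigma\zeta\le\tau a+\gamma k+\sigma^2/(2\gamma).$$

Substituting into Theorem 1 completes the proof. $\square$

### A.3 Proofs of Theorem 2 and Corollary 2

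Let $t=\ln(1+B)\in[0,k]$. Since $\rho a\le G_0\le Ca$, Theorem 1 gives

$$\delta=q\,\frac{G_0-G_1(t)}{G_0}+o(1). \tag{9}$$

**Part (i).** If $k=o(a^2)$, then (4) forces $\zeta=o(a)$. Hence $G_0=\rho a+o(a)$ and

$$\Psi(t)\le G_1(t)\le\Psi(t+o(a))+o(a).$$

By (6), $\Psi(t)/a$ is a fixed, uniformly continuous function of $t/a$. The claim follows from (9).

**Part (ii).** It suffices to prove the equivalence along subsequences on which $\sqrt{2k}/a\to\nu\in[0,1]$ and $t/a\to\bar t\in[0,\infty]$. If $\nu=0$, then $\alpha\to0$, and part (i) shows that $\delta\to0$ exactly when $\bar t\ge d$.

Suppose that $\nu>0$, and let $\alpha$ denote its own limit. On the set $\{|w|\le1,\ |\zeta|\le\nu\}$, the objective has the unique maximizer

$$w^*=\big((\beta/\rho)\cos\alpha,\ \sin\alpha\big),$$

and $G_0/a$ converges to its value.

If $\delta\to0$, divide the maximizers for $G_1(t)$ by $a$. By (9), every limit point of these vectors is a maximizer on the set above, so they converge to $w^*$. The last constraint of (5) then gives $d\cos\alpha+\eta\sin\alpha\le\bar t$.

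Conversely, assume this inequality. Fix $\epsilon\in(0,1)$ and let $w=(1-\epsilon)aw^*+\epsilon w^\circ$. Then $|w|\le a$, and $k-\zeta^2/2$ is at least a positive multiple of $a^2$, while $\Delta\cdot\xi=O(a)$. Moreover, eventually

$$\Delta\cdot\xi+\eta\zeta=a\big[(1-\epsilon)(d\cos\alpha+\eta\sin\alpha)-\epsilon D/2\big]\le t .$$

So $w$ satisfies (4) and (5). By (9), $\limsup\delta\le C\epsilon$, and $\epsilon$ is arbitrary. $\square$

**Corollary 2.** For (i) we have $t=k$. Along subsequences with $\nu=0$, the criterion of Theorem 2 reads $\bar t\ge d$. Along those with $\nu>0$ we have $\bar t=\infty$, so both the criterion and the stated condition hold.

For (ii) we have $t=0$, and $\alpha$ ranges over $[0,\arctan(\sigma/\rho)]$. If $\rho d+\sigma\eta>0$, then $d\cos\alpha+\eta\sin\alpha$ has a positive minimum on this interval, so $\delta$ tends to zero along no sequence. Otherwise $\eta<0$, and the function is strictly decreasing with a zero in the interval at $\sin^2\alpha=d^2/(d^2+\eta^2)$. $\square$

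### A.4 Proofs of Theorem 3 and Corollary 3

**Lower bound.** The shortlist has mean quality $Q(Ks,1,0)$. Apply Theorem 1 at selection rate $Ks$ with one interview per hire, so that $a$ becomes $a'=\sqrt{a^2-2k}=a-O(1)$. By (6), this mean is at least

$$(1-q)\rho a'+q(\tau a'-\gamma\ln a')-C\ \ge\ \mu a-q\gamma\ln a-O(1).$$

Now hire the interviewees whose $\hat z$ lies in the top fraction $1/K$ of the standard normal distribution. Since $\hat z$ is independent of $(x,v)$, this preserves the group shares and adds $\sigma\mathcal I(1/K)$ to the mean quality. Finally, $\mathcal I(1/K)\ge\sqrt{2k}-3$. This is trivial if $\sqrt{2k}\le3$, and otherwise follows from (8) with $\zeta=\sqrt{2k}$.

**Upper bound.** Write $\pi(t)=1/(1+e^t)$, so that $\Pr\{v=1\mid x\}=\pi(\ell(x))$ and

$$\mathbb E(y\mid x)=\beta\cdot x+(b-\sigma\eta)\pi(\ell(x)).$$

By Lagrange duality, the selection-oriented screen thresholds $\mathbb E(y\mid x)+\lambda\Pr\{v=1\mid x\}$ for some $\lambda\ge0$ (Zhang et al. 2023, Theorem 1; Xu and Zhang 2024, Equation 13). Duality applies because a lower level set of $\ell$ meets the fairness constraint strictly. Ties have probability zero because the thresholded function is analytic and nonconstant. The shortlist is therefore a set

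$$S=\{x:\ \beta\cdot x+\Lambda\,\pi(\ell(x))\ge c\},\qquad \Lambda\ge-|b-\sigma\eta|.$$

*Step 1: two bounds on the cutoff.* Let $\beta_\perp=\beta-\gamma\Delta$, and consider

$$E_1=\{\beta\cdot x\ge\rho(a-d-1)\},$$

$$E_2=\{-\ln a-1\le\ell(x)\le-\ln a,\ \ \beta_\perp\cdot x\ge\tau(a-d-1)\}.$$

Within each group, $\ell(x)$ and $\beta_\perp\cdot x$ are independent. So each event has probability at least $\exp(-a^2/2+(d+1)a-O(\ln^2a))$. This exceeds $\Pr(S)=Ks\le\exp(-a^2/2+da)$, and hence each event contains a point outside $S$. Evaluating at these two points, and using that $\pi$ is decreasing and $\Lambda\ge-C$, we obtain

$$c\ge\rho a-C,\qquad c-\Lambda\pi(-\ln a)\ge\tau a-\gamma\ln a-C. \tag{10}$$

*Step 2: ambiguous files are omitted.* Suppose that $x\in S$, that $|x|\le a+D+1$, and that $t=\ell(x)$ lies in $[-\ln a,\ (1-\varepsilon/2)da]$. We claim that $t\le-\ln a+C_1$ for a constant $C_1\ge0$.

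Set $\theta=\pi(t)/\pi(-\ln a)\in(0,1]$. By (10),

$$\beta\cdot x\ge(1-\theta)c+\theta\big(c-\Lambda\pi(-\ln a)\big)\ge\tau a-\gamma\ln a+(1-\theta)(\rho-\tau)a-C. \tag{11}$$

On the other hand, (6) gives $\beta\cdot x\le\Psi(t+C)+C\le(\rho-\varepsilon')a$ for some $\varepsilon'>0$ that depends on $\varepsilon$. Comparing this with (11) shows that $\theta\ge\theta_0$ for a constant $\theta_0>0$.

Put $t'=t+\ln a\ge0$. Direct calculation gives $1-\theta=\theta(e^{t'}-1)/(a+1)$. Also $\beta\cdot x=\gamma\Delta\cdot x+\beta_\perp\cdot x\le\gamma t+\tau a+C$. Substituting both into (11) yields

$$\tfrac12\theta_0(\rho-\tau)(e^{t'}-1)\le\gamma t'+C.$$

Hence $t'$ is bounded, which proves the claim.

*Step 3: quality of the hires.* Call a minority hire *exceptional* if $\ell(x)>-\ln a+C_1$. By Step 2, such a hire has $|\hat x|>a+1$ or $\ell(x)>(1-\varepsilon/2)da$. The first kind has mass at most $Ca^ne^{-(a+1)^2/2}\le Ca^ne^{-a}s$. The second has mass at most $Ks\,e^{-(1-\varepsilon/2)da}\le e^{-\varepsilon da/2}s$. So the exceptional hires have mass $ms$ with $m\le1/a$.

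By Lemma 1(a), they contribute at most $Dms\sqrt{a^2+2\ln(1/m)}=O(s)$ to $\mathbb E[vLT\,\Delta\cdot\hat x]$. Every other minority hire has $\Delta\cdot\hat x\le-\ln a+C$. The minority hires have total mass at least $qs$, so their mean vector satisfies $\Delta\cdot\xi\le-\ln a+C$. Lemma 1(a,b) gives $|\xi|\le a+C$ and $\zeta\le\sqrt{2k}+C$. Their mean quality is therefore at most

$$\tau a-\gamma\ln a+\sigma\sqrt{2k}+C.$$

Split the hires into $h_1$ and $h_0$ as in A.2. The part $h_1$ has the mean quality just bounded. By Lemma 1(a,b), the part $h_0$ has mean quality at most $\rho a+\sigma\sqrt{2k}+C$. Averaging with weights $q$ and $1-q$ proves the theorem. $\square$

**Corollary 3.** Let $Y=\ln(aK)$. In the first case $Y\to\infty$ and $Y=o(\sqrt a)$. Corollary 1 and Theorem 3 give, uniformly for $\ln K'\le da/2$,

$$Q^S(s,K')-Q(s,K,K-1)=\sigma\sqrt{2\ln K'}-q\gamma Y+O(\sqrt Y).$$

This changes sign at $\ln K'=(1+o(1))q^2\gamma^2Y^2/(2\sigma^2)$, which is $o(a)$ and so lies in the stated range.

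In the second case, fix any $\varepsilon\in(0,1)$. For all $K'\le e^{(1-\varepsilon)da}$, the same difference is at most $(\sigma\sqrt{2d}-q\gamma M)\sqrt a+O(1)$, which is eventually negative. Hence $\ln K^S\ge(d-o(1))a$, while $\ln K=o(a)$. $\square$

### A.5 Proof of Proposition 1

Let $r_i$ be the hiring rate within group $i$. By (2), $r_1\ge qs/p$ and $r_0/r_1\le1/r$. Let $w$ be the mean of $\hat u$ over minority hires. Their mean quality exceeds the minority population mean by

$$\beta_+\cdot w=\gamma_+\,\Delta_+\cdot w+(\beta_+-\gamma_+\Delta_+)\cdot w .$$

For a minority candidate, the majority-to-minority density ratio of $u$ is $\exp(\Delta_+\cdot\hat u-|\Delta_+|^2/2)$. Jensen's inequality and $B=0$ give

$$r_1\exp\big(\Delta_+\cdot w-|\Delta_+|^2/2\big)\le\mathbb E[L\,T(u,1)\mid v=0]\le r_0 .$$

Thus $\Delta_+\cdot w\le|\Delta_+|^2/2+\ln(1/r)$. The second term is the mean of a $N(0,\tau_+^2)$ variable over a fraction $r_1$ of its population. It is therefore at most $\tau_+\mathcal I(r_1)\le\tau_+\mathcal I(qs/p)$. $\square$
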